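# A plateau in the minimax rate for unbalanced bipartite network models with a kinked link

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a covariate effect can be estimated in a bipartite network with $m$ actors, $n\le m$ events, a bounded degree parameter for every node and a known link function. Suppose that the edges and the covariate are binary, and that the $s$th derivative of the link is bounded and has a jump, where $s\ge2$. We show that the rate $(mn)^{-1/2}$ is attainable if and only if $m=O(n^{s-1}\log^s n)$. For the Laplace link, the minimax error stays at $n^{-1+o(1)}$ while $m$ grows from $n$ to $n^3$. We also find the rate beyond this plateau when the event parameters are known to be equal and each actor meets both covariate values in comparable numbers. It is $(mn^5)^{-1/8}$ for $m\ge n^{3+\epsilon}$. If the effect is bounded away from zero, it is $(mn^3)^{-1/5}$ for $m\ge n^{2+\epsilon}$. These two rates also hold for fixed $n$, with at least five edges of each type per actor.

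## 1 Introduction

Bipartite networks record ties between two kinds of nodes, called actors and events, such as users and the films they rate or examinees and the items they solve. Actors are often far more numerous than events. Each new actor supplies $n$ observations, but also brings an unknown level of activity. It is therefore not clear how much is learned about covariate effects by adding actors.

Models that combine degree parameters with covariates were studied by Graham (2017) and Yan et al. (2019). Wu, Wang and Yan (2026) treat bipartite networks with a general link function. They show that the moment estimator of the regression coefficient is asymptotically normal, with a bias, on the scale $(mn)^{-1/2}$. They assume three bounded derivatives of the link and $m/n=O(1)$. The two-way panel theories of Fernández-Val and Weidner (2016) and Yan et al. (2026) also take the two dimensions to be proportional.

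Several methods allow greater imbalance. For the logistic link, conditioning removes the actor parameters (Andersen, 1970). For smooth likelihoods with actor effects, Bonhomme, Jochmans and Weidner (2024) allow $m=o(n^q)$ by using estimating equations that are orthogonal to order $q$. Dhaene and Weidner (2023) and Beyhum et al. (2026) iterate bias corrections indefinitely. For fixed $n$, Chamberlain (2010) shows that only the logistic link permits root-$m$ estimation in a two-period binary panel, while Davezies, D'Haultfœuille and Mugnier (2023) find other links with informative moment restrictions when there are more periods. These works do not give lower bounds that limit all bias corrections as $n$ grows.

In this paper, we give such lower bounds, together with estimators that match them. For every link with a jump in its bounded $s$th derivative, the rate $(mn)^{-1/2}$ survives exactly up to $m\asymp n^{s-1}\log^sn$. Thus, when the second derivative of the link is Lipschitz, the condition $m=O(n)$ can be relaxed to $m=O(n^2\log^3n)$, and in general no further. The upper bound covers weighted edges and general bounded covariates. The lower bound holds for binary edges with any binary covariate.

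Our main example is the Laplace link, for which we obtain the following minimax errors under the design conditions of Sections 4 and 5.

| Number of actors | Minimax error | Model |
|---|---|---|
| $n\le m\lesssim n\log^2n$ | $\asymp(mn)^{-1/2}$ | all parameters unknown |
| $n\le m\le n^3$ | $n^{-1+o(1)}$ | all parameters unknown |
| $m\ge n^{3+\epsilon}$ | $\asymp(mn^5)^{-1/8}$ | equal event parameters |
| $m\ge n^{2+\epsilon}$ | $\asymp(mn^3)^{-1/5}$ | equal event parameters, effect away from zero |

Multiplying the number of actors in a square network by $n^2$ therefore does not improve the exponent. The plateau is not a failure of identification in the model of the third row, where the coefficient is estimable at the rate $m^{-1/8}$ with only ten events.

We use several known ideas. Moment-matching priors, and the logarithmic gain from polynomial or band-limited approximation, come from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The resolution $(n\log m)^{-1/2}$ is familiar from binomial mixtures (Vinayak et al., 2019; see also Lee and Kennedy, 2026). Exponents determined by the first unmatched moment occur in finite mixtures (Heinrich and Kahn, 2018). In those problems the target is determined by the mixing distribution. Here it is a common parameter, so moments must be matched between distributions on two different curves.

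Section 2 describes the model and Section 3 constructs an estimator. Section 4 states the general bounds, Section 5 applies them to the Laplace link, and Section 6 discusses their limits. The proofs are in the appendices.

## 2 A bipartite network model with a kinked link

Let $x_{ij}$ be the weight of the edge between actor $i\le m$ and event $j\le n$, where $m\ge n\ge2$. Let $z_{ij}$ be a nonrandom covariate of fixed dimension. The edges are independent, with
$$
\mathbb E x_{ij}=\mu(\pi_{ij}),\qquad \pi_{ij}=\alpha_i+\beta_j+z_{ij}^\top\gamma,\qquad \beta_n=0 .
$$
The link $\mu$ is known. The parameter space $\Theta$ restricts every coordinate of $(\alpha,\beta,\gamma)$ to $[-B,B]$, where $B\ge3$ is fixed. Write $\xi_{ij}=x_{ij}-\mu(\pi_{ij})$.

For an integer $s\ge2$, we say that $\mu$ is *of class $s$* if $\mu'>0$ and $\mu^{(s-1)}$ is locally Lipschitz. It has a *kink of order $s$* if, in addition, $\mu^{(s-1)}$ has unequal left and right derivatives at $0$.

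**Example 1 (Laplace link).** If an edge forms when $\pi_{ij}$ exceeds a standard Laplace variable, then $\mu(\pi)=e^\pi/2$ for $\pi\le0$ and $\mu(\pi)=1-e^{-\pi}/2$ for $\pi\ge0$. This link has a kink of order 2.

**Example 2 (Spline link).** The link with $\operatorname{logit}\mu(\pi)=\pi+\max(\pi,0)^3$ has a kink of order 3. Its second derivative is Lipschitz, and on compact sets it satisfies the derivative bounds of Wu, Wang and Yan at every point except $0$.

## 3 Estimation

Let $\mu$ be of class $s$, and let the covariates be bounded. All $\pi_{ij}$ then lie in a fixed compact interval. In this section and Appendix A, we modify $\mu$ outside that interval so that $\mu'$ is bounded away from zero and the derivatives of orders $1,\dots,s$ are bounded on $\mathbb R$. Derivatives of order $s$ are understood almost everywhere.

### 3.1 A pseudo-response for one actor

Fix an actor and drop the index $i$. Put $t_j^*=\beta_j+z_j^\top\gamma$, and suppose that working values $t_j$ are available. We construct a vector whose mean is close to the centred vector $t^*$, whatever the value of $\alpha$.

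Take disjoint sets $J_1,J_2,J_3$, each with $k=\lfloor n/3\rfloor$ events. Let $\check\alpha$ solve $\sum_{l\in J_1}\{x_l-\mu(\check\alpha+t_l)\}=0$, truncated to $[-B-1,B+1]$. Define
$$
y_l=x_l-\mu(\check\alpha+t_l),\qquad \delta_l(h)=\mu(\check\alpha+h+t_l)-\mu(\check\alpha+t_l).
$$
Let $U_r(y)$ be the average of all products of $r$ distinct entries $y_l$, $l\in J_2$, and let $M_r(h)=U_r(\delta(h))$. Then $M_1$ is a bi-Lipschitz bijection, and $M_r(h)=c_rh^r+O(|h|^{r+1})$ with $c_r$ bounded away from zero. For $j\in J_3$, matching Taylor coefficients successively gives
$$
f_j(h):=\frac{\delta_j(h)}{\mu'(\check\alpha+t_j)}-h=\sum_{r=2}^{s-1}a_{jr}M_r(h)+Q_j(M_1(h)). \tag{1}
$$
Here the $a_{jr}$ are bounded, and $|Q_j^{(r)}(v)|\le C|v|^{s-r}$ on bounded sets for $0\le r\le s$.

Let $\chi$ be a smooth even function with values in $[0,1]$, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Put $w=n^{-1/2+1/(8s)}$ and $\Omega=\tau(n\log n)^{1/2}$, where $\tau>0$ is a small constant. Write $Q_j(v)\chi(v/w)=\int K_j(\omega)e^{\mathrm i\omega v}d\omega$, and set
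$$
\hat f_j=\sum_{r=2}^{s-1}a_{jr}U_r(y)+\int K_j(\omega)\chi(\omega/\Omega)\prod_{l\in J_2}\Big(1+\frac{\mathrm i\omega y_l}{k}\Big)d\omega,
\qquad V_j=\frac{y_j}{\mu'(\check\alpha+t_j)}-\hat f_j. \tag{2}
$$
The product, familiar from McLeish (1974), replaces an exponential. Its expectation involves only the means of the edges.

Let $\Pi_J$ centre a vector on $J$ and set its other entries to zero, and let $\Pi=\Pi_{\{1,\dots,n\}}$. The pseudo-response is
$$
Y=\Pi t+\frac{n-1}{k-1}\operatorname{Ave}\big(\Pi_{J_3}V\big), \tag{3}
$$
where the average is over all choices of $(J_1,J_2,J_3)$.

### 3.2 The estimator

Let $\tilde z_{ij}$ be the residual of $z_{ij}$ from its regression on actor and event indicators, and put $G=\sum_{i,j}\tilde z_{ij}\tilde z_{ij}^\top$. Divide the actors into two groups, each consisting of $3s+1$ folds, as specified in Appendix A.

1. On the first fold of each group, estimate the parameters by minimizing over $\Theta$ the moment criterion
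$$
\operatorname{Ave}_i|\operatorname{Ave}_j r_{ij}|+\max_j|\operatorname{Ave}_i r_{ij}|+\|\operatorname{Ave}_{i,j}z_{ij}r_{ij}\|,\qquad r_{ij}=x_{ij}-\mu(\pi_{ij}).
$$
2. On each later fold, compute (3) with $t_{ij}$ given by the group's current estimate of $(\beta,\gamma)$. Update that estimate by regressing $Y_{ij}$ on $z_{ij}$ and the actor and event indicators, with $\beta_n=0$.
3. Recompute (3) for every actor using the final estimate from the other group, and set $\hat\gamma=G^{-1}\sum_{i,j}\tilde z_{ij}Y_{ij}$.

## 4 Asymptotic properties

### 4.1 Preliminaries

We write $a\lesssim b$ if $a\le Cb$. We write $a\asymp b$ if $a=cb$ with $c$ between two positive constants, so that $a$ and $b$ have the same sign. Constants do not depend on $m$, $n$ or the parameters. Also $u_+=\max(u,0)$ and $u_-=\max(-u,0)$.

The minimax error is
$$
\mathcal R=\inf\Big\{r:\ \inf_{\tilde\gamma}\sup_{\Theta}\mathbb P(\|\tilde\gamma-\gamma\|>r)\le1/4\Big\},
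$$
where $\tilde\gamma$ ranges over all estimators. Let $\mathcal R_0$ be the same quantity in the submodel $\beta=0$, and $\mathcal R_1$ in the submodel $\beta=0$, $\|\gamma\|\ge1$. Clearly $\mathcal R\ge\mathcal R_0\ge\mathcal R_1$.

**Condition 1.** The covariates are uniformly bounded, and the smallest eigenvalue of $G$ is at least a constant multiple of $mn$.

**Condition 2.** The errors $\xi_{ij}$ are uniformly sub-exponential.

**Condition 3.** The edges are binary, $0<\mu<1$, and $z_{ij}\in\{0,1\}$ is scalar.

Condition 1 says that the degree parameters do not absorb the covariates. Condition 3 implies Condition 2. It covers a covariate that indicates whether the attributes of an actor and an event match.

### 4.2 Upper bound

**Theorem 1.** *Let $\mu$ be of class $s$, and suppose Conditions 1 and 2 hold. As $n\to\infty$, uniformly over $\Theta$ and $m\ge n$,*
$$
\|\hat\gamma-\gamma\|=O_p\big((mn)^{-1/2}+(n\log n)^{-s/2}\big).
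$$
*If $s\ge3$, $m/n\to\infty$ and $m=o(n^{s-1}\log^sn)$, then*
$$
\hat\gamma-\gamma=G^{-1}\sum_{i,j}\frac{\tilde z_{ij}\xi_{ij}}{\mu'(\pi_{ij})}+o_p\big((mn)^{-1/2}\big). \tag{4}
$$

When the edge variances are bounded below, (4) and Lyapunov's theorem show that the standardized estimator has a normal limit without bias.

### 4.3 Lower bounds

For $\epsilon>0$, define
$$
P_\epsilon=n^{-s/2}\min\big\{(\log m)^{-s/2},\ (n^{s-1}/m)^\epsilon\big\}.
$$

**Theorem 2.** *Let $\mu$ have a kink of order $s$, and suppose Condition 3 holds. For each $\epsilon>0$ there is $c>0$ such that the following hold for all $m\ge n\ge2$ and every covariate matrix.*

*(a) $\mathcal R_1\ge c(mn)^{-1/2}+c\min\{P_\epsilon,(mn^2)^{-1/4}\}$.*

*(b) If $s=2$, then $\mathcal R_1\ge c\min\{P_\epsilon,(mn^3)^{-1/5}\}$.*

*(c) For the Laplace link, $\mathcal R_0\ge c\min\{P_\epsilon,(mn^5)^{-1/8}\}$.*

**Corollary 1.** *Let $\mu$ have a kink of order $s$, suppose Conditions 1 and 3 hold, and let $n\to\infty$. Then*
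$$
\mathcal R=O\big((mn)^{-1/2}\big)\quad\text{if and only if}\quad m=O(n^{s-1}\log^sn).
$$
*Moreover, $\mathcal R=n^{-s/2+o(1)}$ for $n^{s-1}\le m\le n^{2s-2}$. Both statements also hold for $\mathcal R_0$ and $\mathcal R_1$.*

The upper bounds in the corollary follow from Theorem 1. If $m/(n^{s-1}\log^sn)\to\infty$ along a subsequence, then $(mn)^{1/2}P_{1/4}$ and $(mn)^{1/2}(mn^2)^{-1/4}=m^{1/4}$ both diverge, which proves necessity. The lower bound on the plateau follows by taking $\epsilon$ arbitrarily small.

## 5 Application to the Laplace model

For the Laplace link, Corollary 1 gives the threshold $m\asymp n\log^2n$. To locate the end of the plateau, we need each actor to meet both covariate values.

**Condition 4.** For some $c>0$, every row of $(z_{ij})$ has at least $\max(5,cn)$ zeros and at least $\max(5,cn)$ ones.

For example, the indicator that $i$ and $j$ have the same parity satisfies Conditions 1 and 4 when $n\ge10$.

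**Theorem 3.** *Let $\mu$ be the Laplace link, and suppose Conditions 1 and 3 hold.*

*(a) If $n\to\infty$ and $n\le m\le n^3$, then both $\mathcal R$ and $\mathcal R_0$ equal $n^{-1+o(1)}$.*

*(b) Suppose also that Condition 4 holds, and fix $\epsilon>0$. Whether $n$ is fixed or growing,*
$$
\mathcal R_0\asymp(mn^5)^{-1/8}\quad\text{for }m\ge n^{3+\epsilon},\qquad
\mathcal R_1\asymp(mn^3)^{-1/5}\quad\text{for }m\ge n^{2+\epsilon}.
$$

**Remark 1.** When $\beta=0$, an actor has two edge probabilities, $p=\mu(\alpha)$ and $q=\mu(\alpha+\gamma)$. For $\gamma>0$ and $\theta=e^{-\gamma}$, they satisfy
$$
\{\theta-4p(1-q)\}\,(p-\theta q)\,\{1-q-\theta(1-p)\}=0. \tag{5}
$$
This is an exact moment restriction in the sense of Bonhomme (2012). Its derivative in $\gamma$ changes sign at the kinks $\alpha=-\gamma$ and $\alpha=0$, so it can average to zero over the actors. The exponent $1/5$ comes from actors near one kink. The exponent $1/8$ comes from values of $\gamma$ so small that the two kinks interact.

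## 6 Summary and discussion

A single jump in a derivative of the link limits the imbalance that any estimator can tolerate. We have found this limit, including its logarithmic factor, and shown that a long plateau follows it. For the Laplace link with equal event parameters, we have also found the rates beyond the plateau.

Two questions remain for the Laplace link. We have not determined the $n^{o(1)}$ factor throughout the plateau. When the event parameters are unknown and $m\ge n^{3+\epsilon}$, we have the lower bound $(mn^5)^{-1/8}$ but no matching estimator.

The lower bounds are worst-case statements. They use a binary covariate and actor parameters concentrated near a kink, and they do not apply to the logistic or probit link. The estimators were designed to establish rates, and we have not studied their computation.

## Appendix A. Proof of Theorem 1

Put $b_n=(n\log n)^{-s/2}$. Let $\lambda_n=n^{-1/2}$ if $s=2$, and $\lambda_n=n^{-1}$ if $s\ge3$. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm.

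**Lemma 1.** *Let $t$ be nonrandom, with $\Delta_j=t_j^*-t_j\in[-1,1]$. Let $\bar\Delta$ be the root mean square of the $\Delta_j$, and put $\Gamma_j=|\Delta_j|+\bar\Delta$. Then $\|Y_j\|_4\lesssim1$ and*
$$
|\mathbb EY_j-(\Pi t^*)_j|\lesssim b_n+\Gamma_j^2+\lambda_n\Gamma_j. \tag{6}
$$
*For bounded numbers $c_j$ that sum to zero,*
$$
\Big\|\frac1n\sum_jc_j\Big\{Y_j-t_j^*-\frac{\xi_j}{\mu'(\pi_j)}\Big\}\Big\|_2\lesssim\bar\Delta^2+n^{-3/4}. \tag{7}
$$

*Proof.* Fix $(J_1,J_2,J_3)$. Put $h=\alpha-\check\alpha$ and $H=|h|+\bar\Delta$, both of which are bounded. Let $\bar\xi$ be the average error over $J_1$. Then $H\lesssim|\bar\xi|+\bar\Delta$, and $\|\bar\xi\|_q\lesssim n^{-1/2}$ for each $q$. A second-order expansion of the equation for $\check\alpha$ gives
$$
|\mathbb Eh|\lesssim\bar\Delta+n^{-1}. \tag{8}
$$
The truncation does not affect this, because it is inactive within distance 1 of $\alpha$.

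Condition on the edges in $J_1$. For $l\notin J_1$, the mean of $y_l$ is
$$
\delta_l^*=\delta_l(h)+\zeta_l,\qquad \zeta_l=\mu(\alpha+t_l^*)-\mu(\alpha+t_l)=O(|\Delta_l|).
$$
The root mean square of $\delta^*$ over $J_2$ is $O(H)$. Let $v=U_1(\delta^*)$.

*The integral in (2).* Rescaling by $w$ and integrating by parts twice gives $\int|K_j|\lesssim w^s=n^{-s/2+1/8}$. For real $u$ we have $|\log(1+\mathrm iu)-\mathrm iu|\le u^2/2$. Hence, for $|\omega|\le2\Omega$ and small $\tau$,
$$
\prod_{l\in J_2}(1+\mathrm i\omega\delta_l^*/k)=\exp\{\mathrm i\omega v+O(\tau^2H^2\log n)\}=e^{\mathrm i\omega v}+O(n^{1/8}H^2).
$$
Multiplication by $\chi(\omega/\Omega)$ corresponds to convolution, at scale $1/\Omega$, with a Schwartz kernel of integral one whose higher moments vanish. The function $Q_j(v)\chi(v/w)$ has a bounded $s$th derivative, so this convolution changes it by $O(b_n)$. The conditional mean of the integral is therefore
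$$
Q_j(v)+O\big(b_n+n^{-s/2+1/4}H^2+H^2\mathbf 1\{|v|>w\}\big).
$$
If $|v|>w$, then either $H\lesssim\bar\Delta$ or $|\bar\xi|\gtrsim w$, and the latter event has probability $O(n^{-s})$. The expected error is thus $O(b_n+\bar\Delta^2)$.

*The mean of $V_j$.* We have
$$
\begin{gathered}
Q_j(v)-Q_j(M_1(h))=O(H^{s-1}\bar\Delta),\qquad U_r(\delta^*)-M_r(h)=O(H^{r-1}\bar\Delta),\\
\zeta_j/\mu'(\check\alpha+t_j)-\Delta_j=O(\Delta_j^2+|h\Delta_j|),
\end{gathered}
$$
where the second bound follows from multilinearity. Together with (1), these give
$$
\mathbb EV_j=\mathbb Eh+\Delta_j+O(b_n+\Gamma_j^2+n^{-1/2}\Gamma_j). \tag{9}
$$

Suppose $s\ge3$. The only terms above that are not $O(H^2\Gamma_j)$ are $\zeta_j/\mu'(\check\alpha+t_j)-\Delta_j$ and $a_{j2}\{U_2(\delta^*)-M_2(h)\}$. Now $\mu''$ is Lipschitz, so $a_{j2}=\mu''(\check\alpha+t_j)/\{2c_2\mu'(\check\alpha+t_j)\}$ is Lipschitz in $\check\alpha$. Also $\delta_l(h)=h\mu'(\alpha+t_l)+O(h^2)$, and $\zeta$ is nonrandom. Each of the two terms therefore equals $h$ times a nonrandom $O(\Gamma_j)$ quantity, plus $O(\Gamma_j^2+h^2\Gamma_j)$. By (8), we may replace $n^{-1/2}$ by $\lambda_n$ in (9).

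By symmetry and a comparison of traces, $\operatorname{Ave}\Pi_{J_3}=\frac{k-1}{n-1}\Pi$. Centring removes $\mathbb Eh$, and (6) follows.

*Fluctuations.* Conditionally on $J_1$, we have $\mathbb E|1+\mathrm i\omega y_l/k|^4\le1+C\omega^2/k^2$. For small $\tau$, the product in (2) thus has $L^4$ norm at most $n^{1/8}$.

By Newton's identities, $U_r(y)$ is a polynomial with bounded coefficients in the sums $S_a=\sum_{l\in J_2}(y_l/k)^a$. It is homogeneous of weight $r$ when $S_a$ has weight $a$. For each $q$, we have $\|S_1\|_q\lesssim\bar\Delta+n^{-1/2}$ and $\|S_a\|_q\lesssim n^{-a/2}$ for $a\ge2$. Consequently $\|\hat f_j\|_4\lesssim\bar\Delta^2+n^{-3/4}$, and $\|Y_j\|_4\lesssim1$.

Finally,
$$
V_j=h+\Delta_j+\frac{\xi_j}{\mu'(\pi_j)}+\xi_j\Big\{\frac1{\mu'(\check\alpha+t_j)}-\frac1{\mu'(\pi_j)}\Big\}-\hat f_j+O(h^2+\Delta_j^2).
$$
The terms containing braces are conditionally independent and centred. Their average with bounded weights has $L^2$ norm $O(n^{-1/2}\|H\|_2)=O(\bar\Delta^2+n^{-1})$. Centring and averaging over the splits proves (7). ∎

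*Proof of Theorem 1.* **Folds.** Let $z_i$ be the matrix with rows $z_{ij}^\top$. The analogue of $G$ for a set $I$ of actors is
$$
\frac1{2|I|}\sum_{i,i'\in I}(z_i-z_{i'})^\top\Pi(z_i-z_{i'}).
$$
Assign the actors independently and uniformly to $6s+2$ folds. For each fold, the double sum has mean $(6s+2)^{-2}\,2mG$, and its entries have standard deviation $O(nm^{3/2})$. For large $m$, there is therefore a partition in which every fold has size $\asymp m$ and satisfies Condition 1. Fix such a partition.

**Initial estimate.** Tenth moments and a union bound over the events show that the criterion is $O_p(n^{-2/5})$ at the truth. Let tildes denote its minimizer. By the triangle inequality, the criterion is also $O_p(n^{-2/5})$ when $r_{ij}$ is replaced by $d_{ij}=\mu(\tilde\pi_{ij})-\mu(\pi_{ij})$. Since the parameters are bounded,
$$
\operatorname{Ave}(\tilde\pi_{ij}-\pi_{ij})^2\lesssim\operatorname{Ave}\,d_{ij}(\tilde\pi_{ij}-\pi_{ij})=O_p(n^{-2/5}).
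$$
Condition 1 gives $\|\tilde\gamma-\gamma\|=O_p(n^{-1/5})$. The same order then bounds the root mean square of $\tilde\alpha_i-\alpha_i-\bar a$, where $\bar a=\operatorname{Ave}_i(\tilde\alpha_i-\alpha_i)$. Since $d_{ij}\asymp\tilde\pi_{ij}-\pi_{ij}$, the bound on the column averages yields $\max_j|\tilde\beta_j-\beta_j+\bar a|=O_p(n^{-1/5})$. Taking $j=n$ bounds $\bar a$ as well.

**Updates.** For the current estimate, put $E_j=|\tilde\beta_j-\beta_j|+\|\tilde\gamma-\gamma\|$. Let $\bar E$ be the root mean square and $E_{\max}$ the maximum of the $E_j$. Then $E_n\le\bar E$, and $\Gamma_j\lesssim E_j+\bar E$ for every actor.

The updated $\gamma$ is an average of the $Y_{ij}$ with bounded weights. The updated $\beta_j$ is the fold average of $Y_{ij}-Y_{in}-(z_{ij}-z_{in})^\top\gamma^{\rm new}$. Applying Lemma 1 conditionally on the earlier folds gives
$$
E_j^{\rm new}\lesssim b_n+(E_{\max}+n^{-1/2})(E_j+\bar E)+N_j,
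$$
where $N_j$ has conditional fourth moment $O(m^{-2})$. The $N_j$ have maximum $O_p(n^{-1/4})$ and root mean square $O_p(m^{-1/2})$. Thus $E_{\max}$ remains $O_p(n^{-1/5})$, and after $3s$ updates $\bar E=O_p(b_n+m^{-1/2})$.

**Final regression.** We have $\hat\gamma-\gamma=G^{-1}\sum\tilde z_{ij}(Y_{ij}-t_{ij}^*)$, and each row of $\tilde z$ sums to zero. The actors in one group are independent given the other group. Applying (6), (7) and Chebyshev's inequality to each group gives
$$
\hat\gamma-\gamma=G^{-1}\sum_{i,j}\frac{\tilde z_{ij}\xi_{ij}}{\mu'(\pi_{ij})}+O_p\big(b_n+m^{-1}+m^{-1/2}(\lambda_n+n^{-3/4})\big).
$$
The first term is $O_p((mn)^{-1/2})$, and both assertions follow. ∎

## Appendix B. Proof of Theorem 2

Take $\beta=0$. We construct two coefficients $\gamma_\pm$ and two priors for the actor parameters under which the networks have nearly the same law.

Let $h>0$ be a small scale and $d>0$ a small constant. In each case we shall have, for small $|t|$,
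$$
\mu\big(\mu^{-1}(p_0+t)+\gamma_\pm\big)=q_0+\ell(t)+r_\pm(t),\qquad |r_\pm(t)|\lesssim(|t|+h)^s. \tag{10}
$$
Here $p_0$ and $q_0$ are bounded away from 0 and 1. The polynomial $\ell$ has degree at most $s$, bounded coefficients and $\ell(0)=0$. Moreover, locally uniformly as $h\to0$,
$$
h^{-s}r_\pm(hu)\to g(u)\mp d. \tag{11}
$$
The function $g$ is continuous and has finitely many polynomial pieces, two of which have a nonconstant difference.

Fix an integer $J\ge4$, and then a sufficiently large $N_0$. Let $\mathcal S$ be the space of real Schwartz functions whose Fourier transforms vanish on $[-1,1]$. We call $(\rho,\psi)$ *admissible* if:

- the measure $\rho$ consists of an atom at 0 of mass $\asymp1$ and a density $\rho_1(u)\asymp(1+u^2)^{-N_0}$;
- $\psi\in\mathcal S$ and $|\psi|\le\rho_1$.

Then $\nu_\pm=(\rho\pm\psi)/\rho(\mathbb R)$ are probability measures. Let $L$ be a positive integer. Under hypothesis $\pm$, draw $u$ from $\nu_\pm$ independently for each actor, and set
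$$
t=hL\sin(u/L),\qquad \alpha=\mu^{-1}(p_0+t).
$$
We have $|t|\le h\min(|u|,L)$. For $a\le L$, the frequencies of $t^a$ lie in $[-1,1]$, so the two priors give $t^a$ the same mean. We say that $(a,k)$ is *matched* if
$$
m_{a,k}:=\int t^ar_+(t)^k\,d\nu_+-\int t^ar_-(t)^k\,d\nu_-=0 .
$$

**Lemma 2.** *If $hL$ and $nh^2L$ are sufficiently small, the squared Hellinger distance between the two laws of any row is at most a constant times*
$$
e^{-L/s}+nh^{2s}(nh^2)^J+\sum(nh^2)^a(nh^{2s})^k. \tag{12}
$$
*The sum is over the unmatched pairs with $0\le a\le sJ$ and $1\le k\le J$.*

*Proof.* Denote the middle term of (12) by $E$. First replace $r_\pm$ by zero where $h|u|>n^{-1/2}$. By convexity, this changes each row law in squared Hellinger distance by at most
$$
Cnh^{2s}\int_{h|u|>n^{-1/2}}(1+|u|)^{2s}d\rho\lesssim E.
$$

Let $M_\pm$ be the modified laws, and let $P_0$ be the row law with probabilities $(p_0,q_0)$. The atom at zero and the bound $n|r_+(0)|\lesssim1$ give $M_+\gtrsim P_0$. The squared Hellinger distance is thus at most a constant times $\int(dM_+/dP_0-dM_-/dP_0)^2dP_0$. Expanding in the orthogonal products of centred edges bounds this integral by
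$$
\sum_{N\ge1}\frac{(Cn)^N}{N!}\max_{a+b=N}D_{ab}^2,
$$
where $D_{ab}$ is the difference between the two means of $t^a(\ell+r_\pm)^b$. We split $D_{ab}$ into the part coming from $t^a\ell^b$ and the part containing $r_\pm$.

The first part vanishes for $N\le L/s$ and is at most $(ChL)^N$ otherwise. Its contribution is at most $\sum_{N>L/s}(Cnh^2L^2/N)^N\lesssim e^{-L/s}$.

The integrand of the second part vanishes unless $h(1+|u|)\le2n^{-1/2}$, and it is at most $C^N\{h(1+|u|)\}^{N-1+s}$. For $N>J$, its integral is therefore at most $C^Nn^{-(N-1-J)/2}h^{J+s}$. These terms contribute $O(E)$.

For $N\le J$, the second part is a combination, with bounded coefficients, of truncated moments $m_{a',k}$ with $a'+k\ge N$, $a'\le sJ$ and $1\le k\le J$. Each is $O(h^{a'+sk})$. If $(a',k)$ is matched, only the removed tail remains, which is $O(h^{a'+sk}(nh^2)^{J/2})$. Squaring and multiplying by $n^N\le n^{a'+k}$ gives (12). ∎

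As $h\to0$ and $L\to\infty$, dominated convergence shows that $\rho(\mathbb R)h^{-a-sk}m_{a,k}$ tends to $\Lambda(u^ay^k)$, where
$$
\Lambda(W)=\int W(u,g-d)\,d(\rho+\psi)-\int W(u,g+d)\,d(\rho-\psi).
$$
We use the following fact twice. A piecewise polynomial function that is orthogonal to $\mathcal S$ has a compactly supported Fourier transform. It is therefore real analytic, and hence a polynomial.

**Lemma 3.** *Let $\mathcal K$ be a set of pairs with $0\le a\le sJ$ and $1\le k\le3$. Suppose that an admissible pair with $|\psi|\le\rho_1/2$ satisfies $\Lambda(u^ay^k)=0$ for all $(a,k)\in\mathcal K$. Then, for all small $h$ and large $L$, some admissible pair matches all of $\mathcal K$. Its admissibility constants do not depend on $h$ or $L$.*

*Proof.* The maps $(\rho,\psi)\mapsto\Lambda(u^ay^k)$ are linearly independent on $C_c^\infty\times\mathcal S$. To see this, suppose that a combination $W$ of these monomials gives the zero map. Varying $\rho$ shows that $W(u,g-d)=W(u,g+d)$. Varying $\psi$ shows that this function is a polynomial $P(u)$. Then $W(u,y)-P(u)$ has degree at most three in $y$ and at least four distinct roots in $\mathbb R[u]$. It is therefore zero, and so $W=0$.

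Hence the limiting linear system is invertible on some subspace of dimension $|\mathcal K|$. The exact equations are also linear in $(\rho,\psi)$, and they converge to the limiting ones. An $o(1)$ correction from this subspace therefore solves them. Schwartz functions are dominated by multiples of $\rho_1$, so the correction preserves admissibility. ∎

*Proof of Theorem 2.* Suppose that $g$ has $b\in\{2,3\}$ distinct polynomial pieces. Counting roots as in Lemma 3 shows that the functions $u^ag^k$, $1\le k<b$, are linearly independent modulo polynomials. They thus define independent functionals on $\mathcal S$. Given $\rho$, choose $\psi_0\in\mathcal S$, depending linearly on $\rho$, such that
$$
\int u^ag^k\psi_0\,du=k\int u^ag^{k-1}d\rho\qquad(0\le a\le sJ,\ 1\le k<b). \tag{13}
$$
Set $\psi=d\psi_0$, with $d$ so small that $|\psi|\le\rho_1/2$. Since $\psi$ is orthogonal to polynomials, (13) gives $\Lambda(u^ay^k)=0$ for these pairs.

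**(a) One kink.** Choose $\gamma_0\in(1,2)$ such that $\mu^{(s-1)}$ is differentiable at $-\gamma_0$, as is true for almost every choice. Put $p_0=\mu(-\gamma_0)$ and $q_0=\mu(0)$. One-sided Taylor expansions give
$$
\mu\big(\mu^{-1}(p_0+t)+\gamma_0\big)=q_0+\ell(t)+\kappa t_+^s+o(|t|^s),\qquad\kappa\ne0.
$$
Thus (10) and (11) hold with $\gamma_\pm=\gamma_0\mp dh^s/\mu'(0)$ and $g(u)=\kappa u_+^s$. By (13) and Lemma 3, we can match all pairs with $k=1$. The sum in (12) is then $O(n^2h^{4s})$.

**(b) One kink of order 2.** Take $\rho$ even in the preceding construction. Since $g^2=\kappa u^2g$, equation (13) gives
$$
\Lambda(y^2)=2\kappa d\Big(\int u^2d\rho-2\int u_+^2d\rho\Big)=0 .
$$
We can therefore also match $(0,2)$, and the sum in (12) is $O(n^3h^{10})$.

**(c) Two nearby kinks.** For the Laplace link, $\mu^{-1}(1/2+v)=2v+2v|v|+O(|v|^3)$. Take
$$
p_0=\tfrac12-h,\qquad q_0=\tfrac12+h,\qquad \ell(t)=t,\qquad\gamma_\pm=4h\mp2dh^2 .
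$$
Then (10) and (11) hold with $g(u)=(u-1)|u-1|-(u+1)|u+1|$. This even function has the three pieces $4u$, $-2u^2-2$ and $-4u$. Equation (13) thus handles $k=1$ and $k=2$.

The polynomial $F(u,y)=(y^2-16u^2)(y+2u^2+2)$ vanishes on the graph of $g$. On this graph, $F_{yy}$ equals $6g$ plus a polynomial, and
$$
F_y=\begin{cases}4(u^2-1)^2,&|u|\le1,\\-16|u|(|u|-1)^2,&|u|\ge1.\end{cases}
$$
Expanding $F(u,g\mp d)$ and using (13), we obtain for $a=0,1$ that
$$
\Lambda(u^ay^3)=\Lambda(u^aF)=-2d\int u^a(F_y-2d^2)\,d\rho .
$$
Choose $\rho_1$ even and so widely spread that $\int F_y\rho_1<0$. Give the atom at zero the mass $\int(2d^2-F_y)\rho_1/(4-2d^2)$. This mass has a positive limit as $d\to0$, so $d$ can still be chosen as required after (13). The last display then vanishes for $a=0$, and by symmetry for $a=1$.

By Lemma 3, we can match all pairs with $k\le2$, together with $(0,3)$ and $(1,3)$. The sum in (12) is $O(n^5h^{16})$.

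**Conclusion.** Choose $J$ with $s/\{2(s+J)\}\le\epsilon$, and let $L=\lceil C_0\log m\rceil$ with $C_0$ large. In each case, let $h^s$ be a small constant times the minimum in the theorem. Then $nh^2L$ is small. So is $hL$, because $h$ is at most a small multiple of a negative power of $m$. Every term in (12) is at most an arbitrarily small constant times $1/m$.

The rows are independent, so the two network laws have total variation distance less than $1/2$. Since $|\gamma_+-\gamma_-|\asymp h^s$, Le Cam's two-point argument gives the three minima. The term $(mn)^{-1/2}$ follows by comparing $\gamma=1$ with $\gamma=1+c(mn)^{-1/2}$ at $\alpha=0$. ∎

## Appendix C. Proof of Theorem 3

Part (a) follows from Theorem 1 and Theorem 2(c). The lower bounds in (b) follow from Theorem 2(b) and (c), with a sufficiently small exponent in $P_\epsilon$. For the upper bounds, we separate the curves
$$
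\mathcal C_\gamma=\{(p,q)=(\mu(\alpha),\mu(\alpha+\gamma)):\ |\alpha|,|\alpha+\gamma|\le2B\}
$$
by polynomials, and combine the resulting tests in the manner of Birgé (1983).

Put
$$
S=2(q-p),\qquad Z=4p(1-q),\qquad T=(1-2q)(2p-1)=S+Z-1 .
$$
For $\gamma>0$, write $\theta=e^{-\gamma}$ and $D=1-\theta$. The curve has three arcs:

- If $q\le1/2$, then $p=\theta q$ and $S=2Dq$.
- If $p\ge1/2$, then $1-q=\theta(1-p)$ and $S=2D(1-p)$.
- If $p\le1/2\le q$, then $Z=\theta$ and $0\le S-D=T\le S^2/4$.

Consequently, on $\mathcal C_\gamma$,
$$
Z=\theta\{1-(S/D-1)_-^2\},\qquad S\asymp D,\qquad S-D\lesssim D^2. \tag{14}
$$
Define $\Phi_\gamma=f_\gamma g_\gamma$, where
$$
f_\gamma=\theta-Z,\qquad g_\gamma=D^2(Z-\theta)+\theta(S-D)^2=4(p-\theta q)\{1-q-\theta(1-p)\}.
$$
Then $\Phi_\gamma$ vanishes on $\mathcal C_\gamma$, which is (5).

Consider two distinct coefficients. Interchanging $p$ and $q$ reverses their signs, so we may label them such that $\gamma<\gamma'$ and $|\gamma|\le\gamma'$. Primes refer to $\gamma'$. When $\gamma>0$, put $\eta=D'-D\asymp\gamma'-\gamma$. Call the pair *close* if $\gamma>c_0\gamma'$ and $\eta\le C_1D^2$, where $c_0$ is a small constant and $C_1$ is a large one.

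**Lemma 4.** *For every pair there is a polynomial $W$, with bounded coefficients and degree at most four in each of $p$ and $q$, that is positive on $\mathcal C_{\gamma'}$ and negative on $\mathcal C_\gamma$. If the pair is not close, then $|W|\gtrsim(\gamma'-\gamma)^2$ on both curves. If it is close, we can take*
$$
W=(T-T_1)\Phi_\gamma+(T-T_2)\Phi_{\gamma'}+c_1\eta^2D^2(S-D), \tag{15}
$$
*where the numbers $T_1,T_2$ are $O(D\sqrt\eta)$. In that case, with $e=S/D-1$, $A=|e|+\sqrt\eta$ and $E=|e|+D$, we have on both curves*
$$
|W|\gtrsim\eta DA^3E^2. \tag{16}
$$

*Proof.* If $\gamma\le c_0\gamma'$, the values of $S$ on the two curves are separated by a gap of order $\gamma'$.

Suppose next that $\gamma>c_0\gamma'$ and $\eta>C_1D^2$. On $\mathcal C_\gamma$ we have $p\ge\theta q$ and $1-q\ge\theta(1-p)$, so $g_{\gamma'}\ge4\eta^2q(1-p)$. On $\mathcal C_{\gamma'}$ we have $g_{\gamma'}=\theta'(S-D')_+^2\lesssim D^4$. For large $C_1$, this leaves a gap of order $\eta^2$. In both cases, subtracting a constant and choosing the sign gives $W$.

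Now let the pair be close. Then $D'\asymp D$ and $\sqrt\eta\lesssim D$, and $e_+\lesssim D$ on both curves. Extend the curves to all $S>0$ by the equation in (14).

*On $\mathcal C_{\gamma'}$.* We have
$$
f_\gamma=\eta+\theta'(\eta-De)_+^2/D'^2\asymp\eta+e_-^2 .
$$
Let $\varphi(e)=g_\gamma/S$. Then $\varphi(0)\asymp-D\eta$, and
$$
\frac{d\varphi}{de}=D\Big\{\theta-\frac{\theta'D^2}{\max(S,D')^2}\Big\}\asymp\eta+D\min(e_+,1).
$$
Thus $\varphi$ has a unique zero $e_1$, and $e_1\asymp\sqrt\eta$. On the curve, $\varphi\asymp D(e-e_1)A$ for $e\ge0$, and $\varphi\asymp-\eta E$ for $e<0$.

Also $T=De-f_\gamma$ has derivative $\asymp D+e_-$. Let $T_1$ be its value at $e_1$. Then $|T_1|\lesssim D\sqrt\eta$, and
$$
\Phi_\gamma\asymp\eta D(e-e_1)AE,\qquad T-T_1\asymp(e-e_1)E .
$$

*On $\mathcal C_\gamma$.* Here $f_{\gamma'}=\theta e_-^2-\eta$ vanishes at $e_2=-\sqrt{\eta/\theta}$. Moreover,
$$
g_{\gamma'}=\begin{cases}D'^2\eta+\theta'(De-\eta)^2\asymp D^2A^2,&e\ge0,\\-(D'/D)^2S\varphi(e)\asymp\eta DE,&e<0.\end{cases}
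$$
Let $T_2$ be the value of $T=De-\theta e_-^2$ at $e_2$. Then $|T_2|\lesssim D\sqrt\eta$, and
$$
\Phi_{\gamma'}\asymp-\eta D(e-e_2)AE,\qquad T-T_2\asymp(e-e_2)E .
$$

It follows that, on $\mathcal C_{\gamma'}$,
$$
W\ge c\,\eta D(e-e_1)^2AE^2+c_1\eta^2D^3e .
$$
For $e\in[e_1/2,2e_1]$, the second term gives (16). Elsewhere $|e-e_1|\asymp A$, so the first term gives (16) and dominates the second when $c_1$ is small. The argument on $\mathcal C_\gamma$ is the same, with the signs reversed. ∎

*Proof of the upper bounds in Theorem 3(b).* We may assume that $m$ is large, since the parameters are bounded. Put $\sigma=n^{-1/2}$.

**Unbiased estimates.** For each actor, use one fifth of the edges of each type, rounded down, to form proportions $(\check p_i,\check q_i)$. At least four edges of each type remain. On these, estimate each monomial $p^aq^b$ by the average of the corresponding products of distinct edges. This gives an unbiased estimate $\hat F_i$ of $F(p_i,q_i)$ for every polynomial $F$ of degree at most four in each variable.

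Let $c_{ab}$ be the Taylor coefficients of $F$ at $(p_i,q_i)$, and put $|F|_i=\sum|c_{ab}|\sigma^{a+b}$. This norm is submultiplicative. The estimate of $(p-p_i)^a(q-q_i)^b$ is an average of orthogonal products of centred edges, and has $L^2$ norm $O(\sigma^{a+b})$. The standard deviation of $\hat F_i$ is therefore $O(|F|_i)$. It is also $O(\sigma)$ when $F$ has bounded coefficients.

**Weights.** Let $u$ and $v$ be the smaller and the larger of $|2p-1|$ and $|2q-1|$, and define
$$
N(p,q)=(\sigma+u)(\sigma+v)(\sigma+u^2)(\sigma+|S|v).
$$
Write $N_i=N(p_i,q_i)$ and $\check N_i=N(\check p_i,\check q_i)$. Each factor is $\sigma$ plus a nonnegative Lipschitz function. Hence $N_i/\check N_i$ and its reciprocal are at most $\{1+C(|\check p_i-p_i|+|\check q_i-q_i|)/\sigma\}^4$. The independent ratios $N_i/\check N_i$ thus have means bounded below and bounded second moments.

Test a close pair by the sign of $\operatorname{Ave}_i\hat W_i/\check N_i$, and any other pair by the sign of $\operatorname{Ave}_i\hat W_i$.

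By Theorem 1, there is a constant $M$ and a preliminary estimate within $M/n$ of the true value $\gamma^*$ with probability at least $0.9$. For bounded $n$ this is trivial. We keep as candidates the permitted values within $M/n$ of that estimate. It then suffices to study pairs that contain $\gamma^*$ and have distance $O(\sigma^2)$.

**Signal for close pairs.** The description of the three arcs gives $u\lesssim|S/D-1|$ on $\mathcal C_\gamma$, and likewise on $\mathcal C_{\gamma'}$ with $D'$. Also $v\le u+|S|$. Hence $u\lesssim A$ and $v\lesssim E$ on both curves, and (16) yields
$$
\frac{|W|}N\gtrsim\eta\,\frac A{\sigma+A}\,\frac{A^2}{\sigma+A^2}\,\frac E{\sigma+E}\,\frac{DE}{\sigma+DE}
\gtrsim n\eta^{5/2}\frac D{\sigma+D}\,\frac{D^2}{\sigma+D^2}. \tag{17}
$$
The right side is $\gtrsim n^2\eta^4$, because $D\gtrsim\sqrt\eta$. It is $\gtrsim n\eta^{5/2}$ if $|\gamma^*|\ge1$. With probability tending to one, $\operatorname{Ave}_iN_i/\check N_i\gtrsim1$. On that event, $\operatorname{Ave}_iW(p_i,q_i)/\check N_i$ has the correct sign and obeys these lower bounds for all close pairs at once.

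**Noise for close pairs.** At a point of $\mathcal C_{\gamma^*}$, one of the three factors in (5) is zero, one is $O(u^2)$, and one is $O(|S|v)$. Indeed, on the arc $q\le1/2$ the factors are
$$
\theta(1-2q)^2,\qquad 0,\qquad D(1-p-q),
$$
and the arc $p\ge1/2$ is symmetric. On the middle arc, where $v\le S$, they are
$$
0,\qquad p(1-2q)^2,\qquad (1-q)(1-2p)^2 .
$$
Each factor is affine in $\theta$. If $\Phi^{(r)}$ is the $r$th derivative of $\Phi_\gamma$ in $\theta$ at the truth, it follows that
$$
|\sigma^r\Phi^{(r)}|_i\lesssim\sigma(\sigma+u^2)(\sigma+|S|v),\qquad 0\le r\le3 .
$$
Both $|T|_i$ and $\sigma D^*$ are $O((\sigma+u)(\sigma+v))$, where $D^*$ is the true value of $D$. Therefore each of the ten polynomials
$$
\sigma^rT\Phi^{(r)},\quad\sigma^{r+1}D^*\Phi^{(r)}\quad(0\le r\le3),\qquad\sigma^4S,\qquad\sigma^4D^*
$$
has norm $O(\sigma N_i)$. Since $\eta\lesssim\sigma^2$, every polynomial (15) under consideration is a combination of these ten with bounded coefficients. Conditioning on the weights and applying Chebyshev's inequality to the ten polynomials gives
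$$
\sup_W\Big|\operatorname{Ave}_i\frac{\hat W_i-W(p_i,q_i)}{\check N_i}\Big|=O_p\big((mn)^{-1/2}\big). \tag{18}
$$

**Conclusion.** Let $r=C(mn^5)^{-1/8}$ for $\mathcal R_0$, and $r=C(mn^3)^{-1/5}$ for $\mathcal R_1$, with $C$ large. By (17) and (18), with probability at least $0.95$, the true value wins every test for a close pair at distance greater than $r$.

For the other pairs, the noise is uniformly $O_p((mn)^{-1/2})$, because their polynomials have bounded coefficients in a fixed finite-dimensional space. In the case of $\mathcal R_0$, their signal is $\gtrsim r^2\ge C^2(mn)^{-1/2}$, since $m\ge n^3$. In the case of $\mathcal R_1$, such pairs have distance $\gtrsim1$, so their signal is $\gtrsim1$. The true value therefore wins these tests too, with probability at least $0.95$.

Select any candidate that beats all candidates at distance greater than $r$, and report zero if there is none. With probability greater than $3/4$, the true value is such a candidate. On that event, the selected candidate is within $r$ of it. ∎
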